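# Gaussian Approximation of Empirical Copula Processes Indexed by Arbitrary Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Hoeffding's combinatorial central limit theorem, with Bolthausen's optimal error bound, from independent to dependent components. If the copula has a smooth positive density on the closed cube, every linear rank statistic satisfies a Berry–Esseen inequality in Lyapunov form, in every dimension. The scores need no regularity and may change with the sample size. For Gaussian, Student, Clayton and Gumbel copulas, and bounded scores, we obtain the same rate up to logarithms. We also construct Gaussian couplings for arbitrary finite families of bounded scores.

## 1. Introduction

Our purpose is to approximate the empirical copula process by a Gaussian process when the indexing functions have no regularity at all. The case of interest is that of dependent components.

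Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. The vectors $U_i=(U_{i1},\dots,U_{id})$, $U_{ij}=F_j(X_{ij})$, form a sample from the copula $\mathbb C$ (Sklar, 1959), which we also regard as a measure. Let $G_{jn}$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$, and $G_{jn}^-$ its quantile function. Put $\hat u=(G_{1n}(u_1),\dots,G_{dn}(u_d))$, so that $n\hat U_i$ is the vector of ranks of $X_i$.

Divide $(0,1]^d$ into the $n^d$ *cells* $\prod_j((l_j-1)/n,l_j/n]$. A *slab* is a set $\{(l-1)/n<u_j\le l/n\}$. A *score* is a function that is constant on each cell, that is, an arbitrary array of $n^d$ numbers. For a score $f$, the empirical copula process and the ordinary empirical process are
$$
\mathbb A_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{f(\hat U_i)-\int f\,d\mathbb C\Big\},\qquad
\alpha_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{f(U_i)-\int f\,d\mathbb C\Big\}.
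$$
We call a function *additive* if it has the form $\sum_jm_j(u_j)$. The process $\mathbb A_n$ vanishes on additive scores.

Indicators of orthants give the classical process studied by Deheuvels (1979), Stute (1984), Fermanian et al. (2004) and Segers (2012). Bouzebda and Zari (2008) gave a strong approximation of that process. Their motivations included rates of convergence in distribution, smoothed estimators, and the normality of multivariate rank statistics under weak assumptions.

Under independence no assumption on the form of the scores is needed. For $d=2$, Hoeffding (1951) proved asymptotic normality for general arrays, and Bolthausen (1984) bounded the error by a constant times the Lyapunov ratio. For $d>2$, see Loh (1996).

Under dependence, the published results known to us assume smoothness or bounded variation of the score function. See Ruymgaart et al. (1972), Rüschendorf (1976), van der Vaart and Wellner (2007), Radulović et al. (2017) and Berghaus et al. (2017). In those settings the statistic is close to a sum of functions of the individual observations. The Berry–Esseen theorem of van Zwet (1984) also requires a dominant linear term. For general scores there is no such term (Remark 2.4).

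We therefore condition on the marginal order statistics and exchange one coordinate between two observations. This leaves all other ranks unchanged, and after a reweighting it preserves the law of the sample. Exchanges of this kind are classical for uniform permutations (Bolthausen, 1984; Stein, 1986; Chen and Fang, 2015). Here the conditional law is a Gibbs measure on permutations. Limit theorems for related bivariate models are given by Harchaoui et al. (2024) and Duan et al. (2026).

Section 2 defines the Gaussian process and states the two main theorems. Section 3 applies them to smoothed estimators and rank statistics. The proofs are in Section 4.

## 2. Main results

### 2.1. Gaussian processes

Write $\bar t=\min(t,1-t)$ and $\delta(u)=\min_j\bar u_j$. For functions on the cube, $\|\cdot\|_p$ is the norm of $L^p(\mathbb C)$. The letters $K$ and $\kappa$ denote positive constants that depend only on $\mathbb C$, unless stated otherwise, and may change from line to line. We assume that $\mathbb C$ has a density $c$ satisfying one of two conditions, the first of which implies the second.

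**(C.1)** $c$ is positive and twice continuously differentiable on $[0,1]^d$.

**(C.2)** $c$ is positive and twice continuously differentiable on $(0,1)^d$, and for some $M$ and all $j,k$,
$$
\bar u_j|\partial_j\log c(u)|+\bar u_j\bar u_k|\partial_j\partial_k\log c(u)|\le M\log^M(e/\delta(u)).
$$

Once a direction $j$ is fixed, $(t,y)$ denotes the point with $j$th coordinate $t$ and remaining coordinates $y$. Define
$$
E_jf(t)=\int f(t,y)c(t,y)\,dy,\qquad Q_jf(t)=\int f(t,y)\,\partial_jc(t,y)\,dy,
$$
$$
\Gamma f(u)=f(u)-\sum_jE_jf(u_j)+\sum_j\int_{1/2}^{u_j}Q_jf(t)\,dt .
$$
Let $\mathbb G$ be the centered Gaussian process with
$$
\mathbb E\,\mathbb G(f)\mathbb G(f')=\operatorname{Cov}\big(\Gamma f(U_1),\Gamma f'(U_1)\big),\qquad \sigma^2(f)=\mathbb E\,\mathbb G(f)^2 .
$$

No derivative of $f$ occurs in this definition. If $f$ is the indicator of $[0,v]$, then $\Gamma f=f-\sum_j\partial_j\mathbb C(v)1\{u_j\le v_j\}$ up to a constant. Thus $\mathbb G$ extends the usual limit of the empirical copula process. If $f$ is bounded and additive, then $\Gamma f$ is constant.

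Under (C.1) we have $\sigma(f)\le K\|f\|_2$. Under (C.2), Hardy's inequality gives
$$
\sigma(f)\le K\|f\log^M(e/\delta)\|_2. \tag{2.1}
$$

### 2.2. Approximation results

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.1.** *Assume (C.1). For every $n$ and every score $f$,*
$$
\mathbb E\,\mathbb A_n(f)^2\le K\|f\|_2^2, \tag{2.2}
$$
*and, if $\sigma(f)>0$,*
$$
\sup_z\big|\mathbb P(\mathbb A_n(f)\le\sigma(f)z)-\Phi(z)\big|\le\frac{K\|f\|_3^3}{\sigma^3(f)\sqrt n}. \tag{2.3}
$$

**Theorem 2.2.** *Assume (C.2). Let $\mathcal F$ be a finite family of scores bounded in absolute value by $1$, and put $\ell=\log(3n|\mathcal F|)$.*

*(i) For each $\sigma_0>0$ there is a constant $K$, depending only on $\mathbb C$ and $\sigma_0$, such that every $f\in\mathcal F$ with $\sigma(f)\ge\sigma_0$ satisfies*
$$
\sup_z\big|\mathbb P(\mathbb A_n(f)\le\sigma(f)z)-\Phi(z)\big|\le K(\log 3n)^Kn^{-1/2}.
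$$

*(ii) There is a coupling of $\mathbb A_n$ and $\mathbb G$ with*
$$
\mathbb E\max_{f\in\mathcal F}|\mathbb A_n(f)-\mathbb G(f)|\le K\ell^K|\mathcal F|^{1/3}n^{-1/6}.
$$

*(iii) There is a coupling with*
$$
\mathbb E\Big|\max_{f\in\mathcal F}\mathbb A_n(f)-\max_{f\in\mathcal F}\mathbb G(f)\Big|\le K\ell^Kn^{-1/6}.
$$

**Remark 2.3.** Any additive score may be subtracted from $f$ on the right of (2.2) and (2.3). For $c=1$ and $d=2$, (2.3) is Bolthausen's theorem. The order $n^{-1/2}$ is optimal, since integer scores give lattice distributions. Inequality (2.2) plays the role of the variance inequality of Hájek (1968), with no monotonicity assumption.

**Remark 2.4.** Take $c=1$, $d=2$, $n$ even, and $f=(-1)^{l_1+l_2}$ on the cell $(l_1,l_2)$. Then $\sigma(f)=1$, whereas
$$
\mathbb E[\mathbb A_n(f)\mid U_1]=\frac{\sqrt n}{n-1}(1-2U_{11})^{n-1}(1-2U_{12})^{n-1}.
$$
The projection of $\mathbb A_n(f)$ on sums of functions of single observations therefore has variance $O(n^{-2})$. The theorems cover statistics whose linear part is negligible.

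**Remark 2.5.** The Frank and Plackett copulas satisfy (C.1). Condition (C.2) says that the first two derivatives of $\log c$ grow at most polynomially in the variables $s_j=\log(u_j/(1-u_j))$. It holds for the nonsingular Gaussian and Student copulas, the Clayton copulas with positive parameter, and the Gumbel copulas.

To check this, use respectively the coordinates $\Phi^{-1}(u_j)$, $\operatorname{arcsinh}T^{-1}(u_j)$ with $T$ the Student distribution function, $\log u_j$, and $\log(-\log u_j)$. Each has bounded first and second derivatives in $s_j$. In these coordinates the first two derivatives of $\log c$ are $O(\log(e/\delta))$.

**Remark 2.6.** The power $n^{-1/6}$ is the one in the couplings of Yurinskii (1977) and Chernozhukov et al. (2014) for independent summands. We do not claim that it, or the logarithmic factors, are optimal. The couplings are constructed for each $n$ separately. By Sauer's lemma, a Vapnik–Chervonenkis class of sets induces only polynomially many scores, so that (iii) then applies with $\ell=O(\log n)$.

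## 3. Applications

Throughout this section we assume (C.1).

### 3.1. Smoothed empirical copulas

Let $k\not\equiv0$ be continuous with compact support, fix $u\in(0,1)^d$, and set
$$
\hat c_n(u)=\frac1{nh^d}\sum_ik\big((u-\hat U_i)/h\big).
$$
Let $f_n$ be the score that agrees with $k((u-\cdot)/h)$ at the upper corner of each cell.

**Corollary 3.1.** *If $h\to0$ and $nh^d\to\infty$, then $v_n^2:=h^{-d}\sigma^2(f_n)\to c(u)\int k^2$, and*
$$
\sup_z\Big|\mathbb P\Big(\sqrt{nh^d}\Big\{\hat c_n(u)-h^{-d}\int f_n\,d\mathbb C\Big\}\le v_nz\Big)-\Phi(z)\Big|=O\big((nh^d)^{-1/2}\big).
$$

The bandwidth range and the rate are the same as with known margins.

### 3.2. Multivariate rank statistics

**Corollary 3.2.** *(a) Let $f_n$ be scores with $\sigma(f_n)=1$ and $\sup_n\|f_n\|_2<\infty$. Suppose that $\int f_n^21\{|f_n|>\eta\sqrt n\}\,d\mathbb C\to0$ for every $\eta>0$. Then $\mathbb A_n(f_n)$ converges in law to $N(0,1)$.*

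*(b) Let $A$ be a Borel set with $\sigma(1_A)>0$, whose boundary has an $\eta$-neighborhood of volume $O(\eta)$. Then the Kolmogorov distance between the law of $n^{-1/2}\sum_i\{1_A(\hat U_i)-\mathbb C(A)\}$ and $N(0,\sigma^2(1_A))$ is $O(n^{-1/2})$.*

## 4. Proofs

We use three known facts. For the first two, see Chen et al. (2011, Lemma 2.3 and Chapter 4). The third is due to Esseen (1968).

**Fact 1.** The equation $\phi'(y)-y\phi(y)=1\{y\le z\}-\Phi(z)$ has a solution $\phi_z$ such that $|\phi_z|$, $|\phi_z'|$ and $|y\phi_z(y)|$ are at most $1$, and $y\phi_z(y)$ is increasing. In particular, $\phi_z'$ has total variation at most $3$.

**Fact 2.** For bounded $\psi$, the $L^1$ Wasserstein distance between $\alpha_n(\psi)$ and the centered normal law of the same variance is at most $K\sup|\psi|/\sqrt n$.

**Fact 3.** Let $\xi_q$ be independent variables, with independent copies $\xi_q'$. The probability that $\sum_q\xi_q$ lies in a given interval of length $\lambda$ is at most $K\lambda\{\sum_q\mathbb E\min((\xi_q-\xi_q')^2,\lambda^2)\}^{-1/2}$.

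### Two lemmas

Fix a finite partition of $(0,1]$ into intervals $J$. Products of $d$ such intervals are *boxes*, and the sets $\{u_j\in J\}$ are *strips*. Let $N_B$ and $N_J$ count the observations in a box and in a strip, the direction being understood. Let $\bar c$ be the function obtained by averaging $c$ over each box. It is again a copula density. Put
$$
\rho=c/\bar c,\qquad w_i=1/\rho(U_i).
$$

Let $\mathcal O$ be the $\sigma$-field generated by all the $G_{jn}$ and $N_B$. The *grid* is $\mathbb X=\prod_j\{U_{1j},\dots,U_{nj}\}$. Its points and their coordinates are labelled by their ranks. A *grid function* is an $\mathcal O$-measurable random function on $\mathbb X$.

Let $\nu$ be the measure that spreads mass $N_B$ evenly over $\mathbb X\cap B$, for every box $B$. It gives mass one to $\{u_j=t\}$ for each grid value $t$. Let $\Pi_j$ average the $j$th argument over the grid values in its interval. For a grid function $g$, set
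$$
S(g)=\sum_iw_ig(U_i),\qquad g_1=g,\quad g_{j+1}=\Pi_jg_j,\quad \Pi g=g_{d+1}.
$$

Given $j$, write $U_i=(x_i,y_i)$ and
$$
\sum\nolimits^{(j)}=\sum_{J:\,N_J>0}\frac1{N_J}\sum_{i,k:\ x_i,x_k\in J},
$$
where $i=k$ is allowed. Inside this sum, $\Delta\Psi$ is the increment of a function $\Psi$ of the sample when $x_i$ and $x_k$ are exchanged. For a grid value $t\in J$, define
$$
H_j(t)=\frac1{N_J}\sum_{x_i\in J}w_i\{g_j(t,y_i)-g_j(U_i)\},\qquad
\gamma_j(t)=\frac1{N_J}\sum_{x_i\in J}w_i\rho(t,y_i).
$$
Finally, let $\bar w_J$ be the mean of the $w_i$ in the strip, and let $\varepsilon_J=|\bar w_J-1|+\max_t|\gamma_j(t)-1|$, the maximum being over the grid values in $J$.

**Lemma 4.1.** *Let $g$ and $\Psi$ be bounded. Suppose that $\Psi$ vanishes outside an event of $\mathcal O$ on which $1/K\le\rho\le K$ on $\mathbb X$. Then*
$$
\mathbb E[S(g-\Pi g)\Psi]=\sum_j\mathbb E\sum\nolimits^{(j)}w_iw_k\,g_j(x_k,y_i)\,\Delta\Psi+\mathcal R,
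$$
$$
|\mathcal R|\le K\sum_j\mathbb E\sum\nolimits^{(j)}\big\{\varepsilon_J|H_j\Psi|+|\Delta(H_j\Psi)|\big\}.
$$
*Here $H_j=H_j(t)$ with $t=x_k$, and $t$ is held fixed during the exchange.*

*Proof.* On the set where $x_i$ and $x_k$ lie in the same interval, the exchange preserves Lebesgue measure, every $\mathcal O$-measurable variable, and the product $w_iw_k\prod_lc(U_l)$. Hence, for bounded variables $\Xi_{ik}$ vanishing outside the given event,
$$
\mathbb E\sum\nolimits^{(j)}w_iw_k\,\Delta\Xi_{ik}=0. \tag{4.1}
$$
Take $\Xi_{ik}=g_j(U_i)\Psi$ and write $w_k=1+(w_k-1)$. This gives
$$
\mathbb E[S(g_j-g_{j+1})\Psi]=\mathbb E\sum\nolimits^{(j)}w_iw_kg_j(x_k,y_i)\Delta\Psi+\mathbb E\sum_k(w_k-1)H_j(x_k)\Psi .
$$
Next take $\Xi_{ik}=\rho(U_i)H_j(x_i)\Psi$. This gives
$$
\mathbb E\sum_k\{\bar w_J-w_k\gamma_j(x_k)\}H_j(x_k)\Psi=\mathbb E\sum\nolimits^{(j)}w_iw_k\rho(x_k,y_i)\,\Delta(H_j\Psi),
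$$
where $J$ contains $x_k$. The expression in braces differs from $1-w_k$ by at most $K\varepsilon_J$. Combine the two identities and sum over $j$. $\square$

For a second grid function $b$, and $u=(x,y)$, $u'=(x',y')$, put
$$
D_jb(u,u')=b(x',y)+b(x,y')-b(u)-b(u'),\qquad h_j(u,u')=g_j(x',y)D_jb(u,u').
$$
Thus $\Delta\sum_lb(U_l)=D_jb(U_i,U_k)$. Let $r_j(t)=\nu(g1\{u_j=t\})$. Let $\tilde r_j(t)$ be $r_j(t)$ minus its mean over the grid values in the same interval.

On a strip, $\nu/N_J$ is a product probability in $(x,y)$. It follows that replacing $\sum_iw_i\delta_{U_i}$ by $\nu$ in the definition of $H_j(t)$ gives $\tilde r_j(t)$. Expanding the four terms of $D_jb$ and telescoping in $j$ also gives
$$
\sum_j\sum_J\frac1{N_J}\iint_{x,x'\in J}h_j\,d\nu\,d\nu=\nu\big(b(g-\Pi g)\big)-\sum_j\sum_t\tilde r_j(t)\,\nu(b1\{u_j=t\}). \tag{4.2}
$$

The second lemma linearizes an $L$-statistic with an irregular weight.

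**Lemma 4.2.** *Let $G=G_{jn}$. Let $q$ be bounded and measurable, and let $\theta$ be a primitive of $q$, regarded as a function of $u_j$. Then*
$$
\mathbb E\Big(\sqrt n\int q(t)(G^-(t)-t)\,dt-\alpha_n(\theta)\Big)^2\le\frac Kn\Big\{\Big(\int|q|\Big)^2+\int q^2(t)\Big(\bar t+\frac1n\Big)dt\Big\}.
$$

*Proof.* Assume $\int\theta=0$. Since $G^-(t)=\int_0^11\{G(s)<t\}\,ds$, the variable being squared is $-\sqrt n(X+Y)$, where $X=\int\theta(G(s))\,ds$ and $Y=n^{-1}\sum_i\theta(U_{ij})$.

Let $V$ be an additional independent uniform variable, and $\xi=\theta(G(V))$. The moments of the uniform spacings give
$$
\mathbb EX^2=\frac{\sum_{l=0}^n\theta(l/n)^2+\big(\sum_{l=0}^n\theta(l/n)\big)^2}{(n+1)(n+2)}\le\frac{\mathbb E\xi^2}n+(\mathbb E\xi)^2 .
$$
The rank of $V$ is independent of the centered symmetric statistic $nY+\theta(V)$. Hence $\mathbb EXY=\mathbb E\xi Y=-\mathbb E[\xi\theta(V)]/n$, and
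$$
\mathbb E(X+Y)^2\le n^{-1}\mathbb E(\xi-\theta(V))^2+(\mathbb E\xi)^2 .
$$
Comparing a Riemann sum with its integral gives $|\mathbb E\xi|\le Kn^{-1}\int|q|$. By the Cauchy–Schwarz inequality,
$$
\mathbb E(\xi-\theta(V))^2\le\int q^2(t)\int\mathbb E\big[|G(s)-s|\,1\{|G(s)-s|\ge|s-t|\}\big]\,ds\,dt .
$$
Put $a^2=(\bar t+1/n)/n$. The $L^6$ norm of $G(s)-s$ is at most $K(a+\sqrt{|s-t|/n})$. Use this directly when $|s-t|\le a$, and through Markov's inequality otherwise. Since $a\ge1/n$, the inner integral is at most $Ka^2$. $\square$

### Proof of Theorem 2.1

We use the partition with a single interval. Then $\rho=c$, and $\Pi g$ is the mean of $g$ over the grid.

**Step 1: normalization.** Let $\sum_jm_j$ be the projection of $f$ in $L^2(\mathbb C)$ on the additive scores, with $\int m_j=0$ for $j\ge2$. The $m_j$ are orthogonal for Lebesgue measure, so $\|m_j\|_2\le K\|f\|_2$. Each $m_j$ is the conditional mean of $f-\sum_{k\ne j}m_k$ given the slab in direction $j$. The conditional means of these $m_k$ are bounded by $K\|f\|_2$. Hence $\|m_j\|_3\le K\|f\|_3$.

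After subtracting the projection and rescaling, we may therefore assume that $\|f\|_2=1$ and that $f$ has $\mathbb C$-integral zero on every slab. Then $\sigma(f)\le K$, and it suffices to prove (2.3) with right side $KL$, where
$$
L=\|f\|_3^3/\sqrt n\ge n^{-1/2}.
$$

Let $s_{jl}^2$ be the Lebesgue mean of $f^2$ on the $l$th slab in direction $j$, so that $\sum_ls_{jl}^2\le Kn$. Put $\theta(u)=\sum_j\int_{1/2}^{u_j}Q_jf$, and note that $|\theta|\le K$. On $((l-1)/n,l/n)$ the function $E_jf$ has mean zero and derivative bounded by $Ks_{jl}$. Thus $\|E_jf\|_2\le K/n$, and
$$
\sigma^2(f)=1+\operatorname{Var}\theta(U_1)+O(1/n). \tag{4.3}
$$

Set
$$
\varepsilon=n^{-1/2}+\Big|\frac1n\sum_iw_i-1\Big|+\sum_j\sup_{t\in[0,1]}|\gamma_j(t)-1|+\sum_j\sup_t|G_{jn}(t)-t| .
$$
Both $\gamma_j(0)-1$ and $\gamma_j'(t)$ are means of bounded centered i.i.d. variables. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives $\mathbb E\varepsilon^2\le K/n$. Altering one observation changes $\varepsilon$ by at most $K/n$.

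**Step 2: conditioning on a few observations.** Let $m=2d+4$. Let $I_1,\dots,I_m$ be independent uniform indices, independent of the sample. Let $\mathcal H$ be generated by $\mathcal O$, these indices and the corresponding observations. For a function $h$ on $\mathbb X$ or $\mathbb X^2$, let $h^*$ be the maximum of $|h|$ over the arguments whose coordinates all come from $U_{I_1},\dots,U_{I_m}$.

Given $\mathcal O$, the probability of an array of ranks is proportional to $\prod_ic(U_i)$. Fix the indices and consider two possible values for their ranks. One value is carried to the other by permuting at most $2m$ ranks in each direction. This map is a bijection between the corresponding sets of arrays. It alters at most $2dm$ observations, so it changes probabilities by a bounded factor.

Consequently, the law of these ranks has bounded density with respect to the uniform law. Moreover, for $\Psi\ge0$,
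$$
\mathbb E[\Psi\mid\mathcal H]\le K\,\mathbb E[\Psi^+\mid\mathcal O], \tag{4.4}
$$
where $\Psi^+$ is the maximum of $\Psi$ over the samples with the same grid that differ in at most $2dm$ observations. In particular, if $|g(u)|\le F(\hat u)$ for a deterministic score $F$, then for $p\in\{2,3\}$ and $q\in\{1,2\}$,
$$
\mathbb E[(g^*)^p\mid\mathcal O]\le K\|F\|_p^p,\qquad \mathbb E[\varepsilon^q(g^*)^p]\le Kn^{-q/2}\|F\|_p^p. \tag{4.5}
$$

**Step 3: decoupling.** Let $\nabla\Psi$ be the sum over $j$ of the absolute increments of $\Psi$ when the $j$th coordinates of $U_{I_1}$ and $U_{I_2}$ are exchanged. In Lemma 4.1, regard $(i,k)$ as $(I_1,I_2)$. Each of $|g_j(x_k,y_i)|$, $|H_j|$, $n|\Delta H_j|$ and $|\Pi g|$ is at most $K$ times the mean of $g^*$ over the remaining indices. Also $|n^{-1}S(\Pi g)-\Pi g|\le\varepsilon|\Pi g|$. Therefore
$$
\big|\mathbb E[(n^{-1}S(g)-\Pi g)\Psi]\big|\le K\,\mathbb E\big[g^*(\varepsilon|\Psi|+\nabla\Psi)\big]. \tag{4.6}
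$$

For an $\mathcal O$-measurable $h$ on $\mathbb X^2$, let $\langle h\rangle$ be its mean over $\mathbb X^2$, and let $S_2(h)=n^{-2}\sum_{i,k}w_iw_kh(U_i,U_k)$. We claim that
$$
\big|\mathbb E[(S_2(h)-\langle h\rangle)\Psi]\big|\le K\,\mathbb E\big[h^*(\varepsilon|\Psi|+\nabla\Psi)\big]. \tag{4.7}
$$
For each grid point $z$, apply (4.6) to $h(\cdot,z)$, with $\Psi$ replaced by $\Psi1\{z\text{ is an observation}\}/(nc(z))$. Then sum over $z$. An exchange alters at most four of the indicators, all at points formed from $U_{I_1}$ and $U_{I_2}$. These contribute at most $Kn^{-1}\mathbb E[h^*(|\Psi|+\nabla\Psi)]$. This averages out the first argument of $h$ within the stated error. A second use of (4.6) averages out the other argument and proves (4.7).

Now take for $\Psi$ the centered statistic appearing on the left. Then $\nabla\Psi$ is at most $K/n$ times a conditional mean of $g^*$, or of $h^*$. The Cauchy–Schwarz inequality and $\varepsilon\ge n^{-1/2}$ yield
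$$
\mathbb E(n^{-1}S(g)-\Pi g)^2\le K\,\mathbb E(\varepsilon g^*)^2,\qquad
\mathbb E(S_2(h)-\langle h\rangle)^2\le K\,\mathbb E(\varepsilon h^*)^2. \tag{4.8}
$$

From now on take
$$
b(u)=f(\hat u),\qquad g=bc,\qquad W=\mathbb A_n(f)=n^{-1/2}S(g),\qquad \mu=\sqrt n\,\Pi g .
$$
On the cell containing $\hat u$, the density differs from $c(u)$ by at most $K\varepsilon$. If $t$ is the $l$th grid value in direction $j$, the normalization of $f$ therefore gives
$$
|r_j(t)|\le K\varepsilon s_{jl},\qquad|\Pi g|\le K\varepsilon,\qquad|\Pi(bg)-1|\le K\varepsilon. \tag{4.9}
$$
Together with (4.5) and (4.8), this proves (2.2).

Apply (4.8) also to $g_j(t,\cdot)-g_j$. This function has grid mean $\tilde r_j(t)$ and is dominated by a deterministic score of $L^2$ norm at most $K(1+s_{jl})$. We obtain $\mathbb EH_j(t)^2\le K(1+s_{jl}^2)/n$, and hence
$$
\mathbb E\,\frac1n\sum_kH_j(x_k)^2\le\frac Kn. \tag{4.10}
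$$

**Step 4: anti-concentration.** We may assume that $L$ is smaller than any given constant. We claim that there is an $\mathcal O$-measurable $\pi\ge0$, with $\mathbb E\pi\le KL^2$, such that
$$
\sup_y\mathbb P(|W-y|\le s\mid\mathcal H)\le K(s+L+\pi),\qquad s\ge0. \tag{4.11}
$$

In the Hoeffding decomposition of $f$ for Lebesgue measure, $\langle(D_jb)^2\rangle$ is four times the sum of the squared norms of the components involving $j$ and at least one other coordinate. The distance from $f$ to the additive scores is bounded below. So $\langle(D_jb)^2\rangle\ge\kappa$ for some $j$, which we fix.

Put $\lambda=K_1\|f\|_3^3=K_1L\sqrt n$ and $v=\min((D_jb)^2,\lambda^2)$. For a large enough constant $K_1$,
$$
\langle v\rangle\ge\kappa-\langle|D_jb|^3\rangle/\lambda\ge\kappa/2 .
$$
Since $v^2\le\lambda|D_jb|^3$, (4.5) gives $\mathbb E(\varepsilon v^*)^2\le KL^2$. Let $\tilde V$ be the mean of $v(U_i,U_k)$ over $i\ne k$. By (4.8), $\tilde V$ exceeds a positive constant except with probability $KL^2$.

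Let $V$ be the mean of $v(U_{2q-1},U_{2q})$ over $q\le n/2$. Its conditional mean given the unordered sample is $\tilde V$. By exchangeability, both $\mathbb EV^2$ and $\mathbb E\tilde V^2$ differ from $\mathbb E[v(U_1,U_2)v(U_3,U_4)]$ by at most $K\mathbb Ev(U_1,U_2)^2/n\le KL^2$. Hence $\mathbb E(V-\tilde V)^2\le KL^2$, and $\mathbb P(V<3\kappa_1)\le KL^2$ for some constant $\kappa_1>0$.

Put $\pi=\mathbb P(V<3\kappa_1\mid\mathcal O)$. A bounded number of pairs contributes at most $K\lambda^2/n=O(L^2)$ to $V$. By (4.4), with conditional probability at least $1-K\pi$ given $\mathcal H$, the pairs containing none of $I_1,\dots,I_m$ contribute at least $\kappa_1$ to $V$.

Condition further on everything except the order of the two $j$th coordinates within each of these pairs. The values of $v$ on the pairs are then fixed. Up to a constant, $\sqrt nW$ is now a sum of independent two-valued variables, with gaps $|D_jb(U_{2q-1},U_{2q})|$ and probabilities bounded below. On the event just described, Fact 3 bounds the probability of any interval of length $\lambda$ by $K\lambda/\sqrt n\le KL$. This proves (4.11).

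**Step 5: Stein's equation.** Fix $z$, and let $\phi(y)=\phi_{z-\mu}(y-\mu)$. This random function is $\mathcal O$-measurable, so exchanges do not alter it. By Fact 1 and (4.11), for every $\mathcal H$-measurable $t$,
$$
\mathbb E\big[|\phi'(W+t)-\phi'(W)|\mid\mathcal H\big]\le K(|t|+L+\pi). \tag{4.12}
$$

By (4.9), $W-\mu=n^{-1/2}S(g-\Pi g)+O(\sqrt n\,\varepsilon^2)$. Apply Lemma 4.1 with $\Psi=\phi(W)$. At the random pair $(I_1,I_2)$, the variables $\varepsilon$, $H_j$ and $\Delta W$ have $L^2$ norm $O(n^{-1/2})$, by (4.5) and (4.10). Also $\mathbb E|\Delta H_j|\le K/n$. Since $\sum^{(j)}$ has total weight $n$, we get $\mathcal R=O(1)$. Therefore
$$
\mathbb E[(W-\mu)\phi(W)]=\sum_j\mathbb E\Big[w_{I_1}w_{I_2}h_j(U_{I_1},U_{I_2})\int_0^1\phi'(W+s\Delta W)\,ds\Big]+O(n^{-1/2}).
$$

Let $A=b^*+\sum_jg_j^*$. Then $h_j^*\le4A^2$ and $|\Delta W|\le4A/\sqrt n$. First replace the integral by $\phi'(W)$. Then apply (4.7) with $\Psi=\phi'(W)$. By (4.12) and (4.5), the two errors together are at most
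$$
K\,\mathbb E\big[A^2(\varepsilon+A/\sqrt n+L+\pi)\big]\le KL .
$$
What remains is $\mathbb E[\sum_j\langle h_j\rangle\phi'(W)]$. By (4.2) and (4.9), $\sum_j\langle h_j\rangle=1+O(\varepsilon)$. Stein's equation now gives
$$
|\mathbb P(W\le z)-\mathbb E\,\Phi(z-\mu)|\le KL. \tag{4.13}
$$

**Step 6: the random centering.** Write $G^-(u)=(G^-_{jn}(u_j))_j$. Since $\int fc=0$, Taylor's formula gives
$$
\mu=\sqrt n\int f(u)c(G^-(u))\,du=\sqrt n\sum_j\int Q_jf(t)\,(G_{jn}^-(t)-t)\,dt+O(\sqrt n\,\varepsilon^2).
$$
As $\int(Q_jf)^2\le K$, Lemma 4.2 shows that $\mathbb E|\mu-\alpha_n(\theta)|\le K/\sqrt n$. By Fact 2,
$$
\mathbb E\,\Phi(z-\mu)=\Phi\big(z/\sqrt{1+\operatorname{Var}\theta(U_1)}\big)+O(n^{-1/2}).
$$
Combined with (4.3) and (4.13), this proves (2.3). $\square$

### Proof of Theorem 2.2

We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le K\ell^KY$. Put
$$
\delta_n=\lceil\ell^{2M+8}\rceil/n,\qquad\Lambda=(\delta_n,1-\delta_n]^d .
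$$
We may assume that $n$ is large and $\delta_n\le n^{-1/2}$. Otherwise (ii) and (iii) follow from $|\mathbb A_n|\le2\sqrt n$ and $\mathbb E\max_{\mathcal F}|\mathbb G|\le K\sqrt\ell$. For (i) we take $\mathcal F=\{f\}$.

**Step 1: a partition and a projection.** Take the two *extreme* intervals $(0,n^{-10}]$ and $(1-n^{-10},1]$. Divide the rest into intervals $J$, closed on the right, with
$$
\ell^{-M-1}\bar t/8\le|J|\le\ell^{-M-1}\bar t\qquad(t\in J).
$$
We require that $\delta_n$ and $1-\delta_n$ be endpoints, and that all endpoints between them be multiples of $1/n$. There are $\tilde O(1)$ boxes. By (C.2), $\rho=1+O(1/\ell)$ on every box with no extreme side.

Let $\mathcal V$ be the space of functions on $\Lambda$ spanned by the additive scores and the indicators of boxes. For $\mathbb C$ restricted to $\Lambda$, define
$$
P=\mathbb E[\,\cdot\mid\text{box}]+\sum_j\big(\mathbb E[\,\cdot\mid\text{slab in direction }j]-\mathbb E[\,\cdot\mid\text{strip in direction }j]\big).
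$$
Define $\bar P$ in the same way from $\bar c$. Then $\bar P$ is the identity on $\mathcal V$, and $P-\bar P$ has norm $O(1/\ell)$ on $L^\infty$. So there is $v\in\mathcal V$ with $Pv=Pf$ and $|v|\le K$.

The operator $P$ is a sum of orthogonal projections whose ranges span $\mathcal V$. Hence $f-v$ is orthogonal to $\mathcal V$. The identity $v=\bar Pv$ writes $v$ as a bounded additive score plus a bounded function $\beta$ that is constant on boxes.

Subtract this additive score from $f$, extending its one-dimensional components by zero. This changes neither $\mathbb A_n(f)$ nor $\mathbb G(f)$. Set $\beta=0$ off $\Lambda$. We now have $|f|,|\beta|\le K$, and the score $f^\circ=(f-\beta)1_\Lambda$ has $\mathbb C$-integral zero on every slab and every box. Define
$$
b(u)=f(\hat u)-\beta(u),\qquad g=b\rho,\qquad\tau(f,f')=\int f^\circ f'^\circ\,d\mathbb C .
$$

**Step 2: a regular event.** Let $\Omega_0\in\mathcal O$ be the event that, for all $i,j,t,B$:

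- $\delta(U_i)\ge n^{-5}$;
- the density $c(U_{ij},\cdot)$ gives mass at most $n^{-5}$ to the points with an extreme coordinate;
- $|G_{jn}(t)-t|\le K\ell\sqrt{(\bar t+1/n)/n}$;
- $|N_B-n\mathbb C(B)|\le K\ell(1+\sqrt{n\mathbb C(B)})$.

The Markov and Bernstein inequalities give $\mathbb P(\Omega_0^c)\le Kn^{-4}$. In the rest of this step we work on $\Omega_0$. Put $s_B=1+\sqrt{N_B}$, and define two further measures on the grid by
$$
\nu_0(u)=n\,\mathbb C(\text{cell containing }\hat u),\qquad\nu_1(u)=n^{1-d}c(u).
$$

Let $B=\prod_jJ_j\subset\Lambda$ and $\zeta=\max_j(n|J_j|)^{-1/2}$. Each $N_{J_j}/(n|J_j|)$ equals $1+\tilde O(\zeta)$. So does $c(z)/c(u)$, for $u\in\mathbb X\cap B$ and $z$ in the cell of $\hat u$. By the choice of $\delta_n$, these ratios also lie in $[1/2,2]$. Since $\mathbb C(B)\le|J_j|$, we have $\zeta\,n\mathbb C(B)\lesssim s_B$. Thus, for $u\in\mathbb X\cap B$,
$$
\text{each of }\ \rho(u)\nu(u),\ \nu_0(u),\ \nu_1(u)\ \text{ equals }\ \rho(u)\,\frac{N_B+\tilde O(s_B)}{|\mathbb X\cap B|}. \tag{4.14}
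$$

If exactly one of $u$ and $\hat u$ lies in $B$, then some $\hat u_j$ is within $\tilde O(\zeta|J_j|)$ of an endpoint of $J_j$. Hence
$$
\nu_0\big(\{u\in B\}\,\triangle\,\{\hat u\in B\}\big)\lesssim s_B. \tag{4.15}
$$
Off $\Lambda$, both $\nu$ and $\nu_0$ have mass $\tilde O(1)$, because each gives mass one to every set $\{u_j=t\}$.

When $u$ and $\hat u$ lie in the same box of $\Lambda$, we have $b(u)=f^\circ(\hat u)$. Let $\omega$ be the sum of the measure $|\rho\nu-\nu_0|$ and the restriction of $\nu_0$ to the remaining grid points. It does not depend on $f$, and $\omega(B)\lesssim s_B$ for every box. The vanishing integrals of $f^\circ$, together with (4.15), give
$$
|r_j(t)|\le K\omega\{u_j=t\},\qquad|\Pi g|\lesssim1/s_B\ \text{ on }B,\qquad\nu(gb')=n\tau(f,f')+\tilde O(\sqrt n), \tag{4.16}
$$
where $b'$ is associated with $f'$.

**Step 3: concentration.** Condition on the $j$th coordinates. Set the summands of $\bar w_J$ and $\gamma_j(t)$ to zero on boxes with an extreme side. They are then independent and bounded, and their means are $1+O(n^{-4})$ for coordinates compatible with $\Omega_0$. Hoeffding's inequality gives
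$$
\big\|1_{\Omega_0}\max_{j,J}\sqrt{N_J}\,\varepsilon_J\big\|_{L^p(\mathbb P)}\le K\sqrt{p+\ell}. \tag{4.17}
$$

We now use the moment method of Chatterjee (2007). Let $h$ be a bounded grid function supported in $B=\prod_jJ_j$, and let $X=S(h-\Pi h)$. Apply Lemma 4.1 to $h$ and $\Psi=\chi X^{2p-1}$, where $\chi=N_B^{-p}$ on $\Omega_0\cap\{N_B>0\}$ and $\chi=0$ elsewhere.

Only the strips containing $B$ contribute. On them, $|\Delta X|\le K$ and $|\Delta H_j|\le K/N_{J_j}$. Also $|H_j|\le KN_B/N_{J_j}$, both before and after the exchange. Therefore
$$
\mathbb E[\chi X^{2p}]\le K\,\mathbb E\Big[\chi\Big\{pN_B(|X|+K)^{2p-2}+\Big(1+N_B\sum_j\varepsilon_{J_j}\Big)|X|^{2p-1}\Big\}\Big].
$$
Let $p=\lceil\ell\rceil$ and $a^{2p}=\mathbb E[\chi X^{2p}]$. Since $N_B\le N_{J_j}$, Hölder's inequality and (4.17) give
$$
a^{2p}\le Kp(a+K)^{2p-2}+K\sqrt p\,a^{2p-1}.
$$
If $a\ge p$, then $(a+K)^{2p-2}\le e^{2K}a^{2p-2}$. In either case, $a\le K\ell$.

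Hoeffding's inequality also gives $S(1_B)=N_B+\tilde O(\sqrt{N_B})$ for all boxes, except with probability $Kn^{-4}$. Now fix any family of at most $e^{K\ell}$ uniformly bounded grid functions. Markov's inequality and a union bound show that, outside an event of probability $Kn^{-4}$,
$$
S(h1_B)=\nu(h1_B)+\tilde O(\sqrt{N_B}),\qquad\varepsilon_J\lesssim N_J^{-1/2}, \tag{4.18}
$$
for all $h$ in the family, all boxes and all nonempty strips.

We draw three consequences. First, $H_j(t)=\tilde r_j(t)+\tilde O(N_J^{-1/2})$ for every $f$ and every grid value $t\in J$. By (4.16),
$$
\sum_{x_k\in J}\max_{f\in\mathcal F}|H_j(x_k)|\lesssim\sqrt{N_J}. \tag{4.19}
$$

Second, form $h_j$ from $g$ and $b'$. Apply (4.18) in the first argument, for every value of the second, and then in the second argument. By (4.2) and (4.16),
$$
\frac1n\sum_j\sum\nolimits^{(j)}w_iw_kh_j(U_i,U_k)=\tau(f,f')+\tilde O(n^{-1/2}). \tag{4.20}
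$$

Third, on a box $B\subset\Lambda$, both $S(1_B\Pi g)$ and $\nu_1(b1_B)$ equal $N_B+\tilde O(s_B)$ times the value of $\Pi g$ on $B$. Their difference is $\tilde O(1)$ by (4.16). Define the $\mathcal O$-measurable variable
$$
\mu_f=n^{-1/2}\Big\{\nu_1(b1_\Lambda)+\sum_i\beta(U_i)-n\int f\,d\mathbb C\Big\}1_{\Omega_0},
$$
and put $Y_f=\mathbb A_n(f)-\mu_f$. Then
$$
Y_f=n^{-1/2}S(g-\Pi g)+\tilde O(n^{-1/2}). \tag{4.21}
$$
In particular, $\mathbb E|Y_f|\lesssim1$.

**Step 4: Stein's identity.** Let $(\phi_f)_{f\in\mathcal F}$ be $\mathcal O$-measurable $C^1$ functions on $\mathbb R^{\mathcal F}$. Suppose that $\sum_f|\phi_f|\le M_1$ and $\sum_{f,f'}|\partial_{f'}\phi_f|\le M_2$. Then
$$
\Big|\mathbb E\sum_fY_f\phi_f(Y)-\sum_{f,f'}\tau(f,f')\,\mathbb E\,\partial_{f'}\phi_f(Y)\Big|
\lesssim\frac{M_1+M_2}{\sqrt n}+\mathbb E\sup_{|t|_\infty\le K/\sqrt n}\sum_{f,f'}\big|\partial_{f'}\phi_f(Y+t)-\partial_{f'}\phi_f(Y)\big|. \tag{4.22}
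$$

To prove this, use (4.21), apply Lemma 4.1 with $\Psi=1_{\Omega_0}\phi_f(Y)$, and sum over $f$. We have $\Delta Y_{f'}=n^{-1/2}D_jb'(U_i,U_k)$ and $|\Delta H_j|\le K/N_J$. By (4.18) and (4.19), each strip contributes $\tilde O(M_1+M_2)$ to the sum of the remainders.

In the main term, expand $\Delta\phi_f(Y)$ to first order and use (4.20). The expansion error is bounded by the last term of (4.22). On the exceptional events all the quantities involved are $O(n(M_1+M_2))$, so these events are negligible.

**Step 5: the random centering.** On $\Omega_0$, the contribution of $f$ to $\nu_1(b1_\Lambda)$ is
$$
n\int f(u)\,(c1_\Lambda)(G^-(u))\,du=n\int_\Lambda f(u)c(G^-(u))\,du+\tilde O(1).
$$
Indeed, where the two indicators differ we have $\delta(u)\le2\delta_n$ and $c(G^-(u))\le2c(u)$.

On $\Lambda$ we have $|G^-_{jn}(u_j)-u_j|\lesssim\sqrt{\bar u_j/n}$. By (C.2), the remainder in the first-order Taylor expansion of $c(G^-(u))$ is $\tilde O(c(u)\sum_j1/(n\bar u_j))$. Its integral over $\Lambda$ is $\tilde O(1/n)$. The last display therefore equals
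$$
n\int f\,d\mathbb C+n\sum_j\int q_j(t)(G^-_{jn}(t)-t)\,dt+\tilde O(1),
$$
where $q_j=Q_j(f1_\Lambda)$ satisfies $|q_j(t)|\lesssim1\{\bar t\ge\delta_n\}/\bar t$.

The contribution of $\beta$ is $-n\int\beta c\,dG_{1n}\cdots dG_{dn}$. On each box, expand the product measure around Lebesgue measure. Consider a term with at least two centered factors, in directions $j$ and $k$, and integrate by parts in these two variables. By (C.2), the term is
$$
\tilde O\big(\mathbb C(B)/\sqrt{|J_j||J_k|}\big)=\tilde O(1).
$$
The remaining terms sum to $-n\int\beta\,d\mathbb C-\sqrt n\sum_j\alpha_n(E_j\beta)$.

Define
$$
\psi_f(u)=\beta(u)-\sum_jE_j\beta(u_j)+\sum_j\int_{1/2}^{u_j}q_j,
$$
so that $|\psi_f|\lesssim1$. We obtain
$$
\max_f\mathbb E|\mu_f-\alpha_n(\psi_f)|\lesssim n^{-1/2},\qquad
\mathbb E\max_f|\mu_f-\alpha_n(\psi_f)|\lesssim n^{-1/4}. \tag{4.23}
$$
The first bound follows from Lemma 4.2. For the second, use $\int|q_j|\lesssim1$ and the standard Bahadur–Kiefer estimate $\mathbb E\sup_t|G_{jn}^-(t)+G_{jn}(t)-2t|\lesssim n^{-3/4}$. That estimate follows from Bernstein's inequality on intervals of length $\tilde O(n^{-1/2})$.

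It remains to identify the covariance. We have $\Gamma(f1_\Lambda)=f^\circ+\psi_f-\sum_jE_jf^\circ$. The function $E_jf^\circ$ vanishes for $\bar t<\delta_n$. On each interval $((l-1)/n,l/n)$ it has mean zero and derivative $\tilde O(1/\bar t)$. Hence $\|E_jf^\circ\|_2\lesssim n^{-1/2}$.

Since $f^\circ$ is orthogonal to functions that are constant on boxes, it follows that $\operatorname{Cov}(f^\circ,\psi_{f'})\lesssim n^{-1/2}$. By (2.1), $\sigma(f1_{\Lambda^c})\lesssim n^{-1/2}$. Therefore
$$
\tau(f,f')+\operatorname{Cov}\big(\psi_f(U_1),\psi_{f'}(U_1)\big)=\mathbb E\,\mathbb G(f)\mathbb G(f')+\tilde O(n^{-1/2}). \tag{4.24}
$$

**Step 6: proof of (ii) and (iii).** For a smooth $F$ on $\mathbb R^{\mathcal F}$, let $M_k$ be the supremum of the sum of the absolute values of its partial derivatives of order $k$. Let $Z$ be a centered Gaussian vector with covariance $\tau$, independent of the sample.

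Apply (4.22) to $\phi_f(y)=\mathbb E_Z\,\partial_fF(\mu+\sqrt s\,y+\sqrt{1-s}\,Z)$, and integrate by parts in $Z$. This gives
$$
\frac d{ds}\,\mathbb EF(\mu+\sqrt s\,Y+\sqrt{1-s}\,Z)\lesssim\frac{M_1+M_2+M_3}{\sqrt{sn}}.
$$
Integrate over $s\in(0,1)$, and replace $\mu$ by $(\alpha_n(\psi_f))_f$ using (4.23). Lindeberg's method replaces this independent sum by a Gaussian vector at cost $\tilde O(M_3/\sqrt n)$. By (4.24), Gaussian interpolation corrects the covariance at cost $\tilde O(M_2/\sqrt n)$. Thus
$$
|\mathbb EF(\mathbb A_n)-\mathbb EF(\mathbb G)|\lesssim n^{-1/4}M_1+n^{-1/2}(M_2+M_3). \tag{4.25}
$$

By Kantorovich duality, it suffices to compare expectations of $1$-Lipschitz functions.

For (ii), let $F_0$ be $1$-Lipschitz for the maximum norm. Put $F(y)=\mathbb EF_0(y+\eta\xi+\eta\xi')$, with $\xi,\xi'$ independent standard Gaussian vectors. Then $|F-F_0|\lesssim\eta$ and $M_1\le1$. Integrating by parts once in each vector bounds the sum of the absolute third derivatives by
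$$
\eta^{-2}\,\mathbb E\max_f\Big|\sum_{f',f''}\pm\,\xi_{f'}\xi'_{f''}\Big|\lesssim|\mathcal F|\eta^{-2},
$$
where the signs are deterministic. Similarly, $M_2\lesssim|\mathcal F|^{1/2}/\eta$. Take $\eta=|\mathcal F|^{1/3}n^{-1/6}$ in (4.25).

For (iii), smooth a $1$-Lipschitz function on $\mathbb R$ at scale $\eta$ and compose it with $\eta\log\sum_fe^{y_f/\eta}$, as in Chernozhukov et al. (2014). The approximation error is $\tilde O(\eta)$, and $M_k\le K\eta^{1-k}$. Take $\eta=n^{-1/6}$.

**Step 7: proof of (i).** Constants may now depend on $\sigma_0$. We first choose the partition so that $\tau_0^2:=\tau(f,f)$ satisfies $1/\tau_0\lesssim1$.

Let $m$ be the projection of $f$ on the additive functions, for Lebesgue measure on $\Lambda_a=[a,1-a]^d$. Extend its components by zero. Then $m$ is bounded uniformly in $a$, and (2.1) gives
$$
\sigma_0^4\le K\|f-m\|_4^4\le Ka+K\int_{\Lambda_a}(f-m)^2\,d\mathbb C .
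$$
Fix $a$ with $Ka\le\sigma_0^4/2$. The Hoeffding decomposition on $\Lambda_a$ then provides a direction $j$ with $\iint_{[a,1-a]^2}\varrho^2\ge\kappa$. Here $\varrho(x,x')$ is the norm of $D_jf((x,y),(x',y'))$ in $L^2(dy\,dy')$, with $y,y'\in[a,1-a]^{d-1}$.

The function $\varrho$ satisfies the triangle inequality. Cut $[a,1-a]$ into $\tilde O(1)$ equal segments of length at most $a\ell^{-M-1}/10$. By chaining through consecutive segments, we find two equal or adjacent segments on whose product $\iint\varrho^2\ge\kappa\ell^{-K}$. Choose the partition in Step 1 so that one interval contains both. For $x,x'$ in these segments, $D_jf=D_jf^\circ$. Since $c$ is bounded below on $\Lambda_a$, we get $1/\tau_0\lesssim1$.

Put $T=Y_f/\tau_0$ and
$$
\varkappa=\sup_z|\mathbb P(T\le z\mid\mathcal O)-\Phi(z)| .
$$
Average the equation of Fact 1 over thresholds in $[z,z+\eta]$, and let $\phi$ be the averaged solution. For a suitable $\mathcal O$-measurable choice of $z$ and of the sign,
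$$
\varkappa\le2\eta\pm\mathbb E[\phi'(T)-T\phi(T)\mid\mathcal O].
$$
For $|t|\le s\le\eta\le1$, the averaged equation gives
$$
|\phi'(y+t)-\phi'(y)|\le Ks(1+|y|)+(s/\eta)1\{|y-z|\le2\eta\}.
$$
Also $\mathbb P(|T-z|\le2\eta\mid\mathcal O)\le2\eta+2\varkappa$. With $s=K/(\tau_0\sqrt n)$, inequality (4.22) therefore yields
$$
\mathbb E\varkappa\le2\eta+K\ell^K\big\{n^{-1/2}+(s/\eta)\,\mathbb E\varkappa\big\}.
$$
Take $\eta=2K\ell^Ks$. This gives $\mathbb E\varkappa\lesssim n^{-1/2}$, and hence
$$
\mathbb P(\mathbb A_n(f)\le z)=\mathbb E\,\Phi\big((z-\mu_f)/\tau_0\big)+\tilde O(n^{-1/2}).
$$
By the first bound in (4.23), Fact 2 and (4.24), the right side is $\Phi(z/\sigma(f))+\tilde O(n^{-1/2})$. $\square$

### Proof of Corollaries 3.1 and 3.2

For Corollary 3.1, we have $\|f_n\|_2^2\sim h^dc(u)\int k^2$ and $\|f_n\|_3^3=O(h^d)$. Both $E_jf_n$ and $Q_jf_n$ are $O(h^{d-1})$ and are supported on an interval of length $O(h)$. Therefore $\sigma(f_n)=\|f_n\|_2+O(h^{d-1/2})$. The error is $o(h^{d/2})$ because $d\ge2$. Now apply (2.3).

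For Corollary 3.2(a), truncate $f_n$ at $\eta_n\sqrt n$, where $\eta_n\to0$ so slowly that the removed part tends to zero in $L^2(\mathbb C)$. That part is negligible by (2.2). For the truncated score, $\sigma\to1$ and the right side of (2.3) is $O(\eta_n)$.

For (b), let $f_n$ agree with $1_A$ at the upper corner of each cell. Then $\|f_n-1_A\|_1=\|f_n-1_A\|_2^2=O(1/n)$. Replacing $1_A$ by $f_n$ thus changes both the normalized centering and $\sigma$ by $O(n^{-1/2})$, and (2.3) applies. $\square$
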